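\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Gap}{Gap}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Om}{\Omega}
\newcommand{\tmun}{\widetilde{\mu}_n}
\newcommand{\tPn}{\widetilde{P}_n}

\title{Sliding-Window Count Kernels without Positivity:\\
Optimal Spectral-Gap Bounds and Exact Asymptotics}
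\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shifting a length-$n$ window along a stationary reversible Markov chain $P$ induces a Markov kernel $\tPn$ on occupation counts. Xiang, Xin and Zhang proved that $\Gap(\tPn)\ge c(P)/n$ when all entries of $P$ are positive, and asked whether a bound of order $\Gap(P)/n$ holds in general. We show that every irreducible reversible kernel with $m$ states and spectral gap $\gamma$ satisfies
\[
\Gap(\tPn)\ge\frac{\gamma}{160\,n\min\{m,\,1+n\gamma\}} .
\]
For all $n,m\ge2$ and $\gamma\in(0,1)$, a strictly positive kernel attains this bound up to an absolute constant. The proposed comparison is therefore true on each fixed state space, but its best constant has order $1/m$. We also determine the exact asymptotics for a fixed kernel: $n\Gap(\tPn)\to\gamma/(2-\gamma)$ whenever $\gamma<2$. The proofs use the fact that a loop can be moved inside a window without changing the counts.
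\end{abstract}

\tableofcontents

\section{Introduction}

Many statistics of a Markov trajectory depend only on how often each state is visited. A Poincar\'e inequality for the vector of these counts bounds the variance of all such statistics at once. This paper concerns the inequality in which the energy of a statistic is its mean squared change when the observation window moves by one step.

Let $P=(p(x,y))$ be an irreducible reversible kernel on a set $\Om$ of $m\ge2$ states, and let $(X_t)_{t\in\Z}$ be the stationary chain. Write $Y_t$ for the count vector of $(X_t,\ldots,X_{t+n-1})$. Xiang, Xin and Zhang~\cite{XXZ} introduced the \emph{conditionally resampled sliding-window count kernel}
\[
\tPn(\eta,\xi):=\Pp(Y_1=\xi\mid Y_0=\eta),
\]
whose inverse spectral gap is the best constant in that inequality. Their main theorem states that
\begin{equation}\label{eq:old}
\Gap(\tPn)\ge\frac{p_*^4\bigl(1-\sqrt{\delta(P)}\bigr)^2}{4n}
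\qquad\text{if }p_*:=\min_{x,y}p(x,y)>0,
\end{equation}
where $\delta(P)$ is the Dobrushin coefficient. They also proved an upper bound of order $1/n$.

The positivity assumption excludes random walks on sparse graphs and most Metropolis chains. Even when it holds, the constant in \eqref{eq:old} is at most $1/(4m^4)$, and a single small entry makes it arbitrarily small. It is asked in \cite[Sections~3.5 and~9]{XXZ} whether positivity can be removed and \eqref{eq:old} replaced by
\begin{equation}\label{eq:question}
\Gap(\tPn)\ge c\,\frac{\Gap(P)}{n}.
\end{equation}
We answer this question, and we compute the limit of $n\Gap(\tPn)$ for fixed $P$.

\subsection*{Main statements, earlier work, and proof strategy}

Let $\tau_o$ be the hitting time of a state $o$, and put
\[
\gamma:=\Gap(P),\qquad H:=\min_{o\in\Om}\max_{x\in\Om}\E_x\tau_o .
\]
Because of the minimum over $o$, only one state needs to be easy to reach.

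\begin{theorem}[Lower bound for all irreducible reversible chains]\label{thm:main}
For every irreducible reversible $P$ and every $n\ge2$,
\[
\Gap(\tPn)\ \ge\ \max\left\{\frac1{80\,nH},\ \frac{\gamma}{n\bigl(1+(n-1)\gamma\bigr)}\right\}
\ \ge\ \frac{\gamma}{160\,n\min\{m,\,1+n\gamma\}} .
\]
\end{theorem}

For a positive kernel we have $H\le1/p_*$, so the theorem gives $p_*/(80n)$. This is at least $m^3/20$ times the bound \eqref{eq:old}. The next result shows that the dependence on the three parameters $n,m,\gamma$ cannot be improved.

\begin{theorem}[Optimality]\label{thm:sharp}
For all $n,m\ge2$ and $\gamma\in(0,1)$, there is a strictly positive reversible kernel $P$ on $m$ states with $\Gap(P)=\gamma$ and
\[
\Gap(\tPn)\le\frac{40\,\gamma}{n\min\{m,\,1+n\gamma\}} .
\]
\end{theorem}

Thus \eqref{eq:question} fails for every absolute constant $c>0$. The kernels in Theorem~\ref{thm:sharp} depend on $n$. If the kernel is fixed, the dependence on $m$ disappears in the limit.

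\begin{theorem}[Exact asymptotics]\label{thm:limit}
For every irreducible reversible $P$ with $\gamma<2$,
\[
\lim_{n\to\infty}n\Gap(\tPn)=\frac{\gamma}{2-\gamma}=\frac{1-\lambda_2(P)}{1+\lambda_2(P)} .
\]
\end{theorem}

Periodic chains are allowed here. The condition $\gamma<2$ excludes only deterministic alternation between two states.

Two special cases were understood better than the general one. For an i.i.d.\ sequence, $\tPn$ is an Ehrenfest urn with gap exactly $1/n$; see Khare and Zhou~\cite{KZ} and \cite[Section~6]{XXZ}. For positive two-state chains, \cite[Theorem~7.1]{XXZ} proves \eqref{eq:question} with $c=\min_{x,x',y}(p(x,y)/p(x',y))^4$, and leaves open whether an absolute constant is possible. Theorem~\ref{thm:main} supplies one. The upper bound in Theorem~\ref{thm:limit} is due to \cite[Theorem~5.1]{XXZ}. Our contribution is the matching lower bound.

\paragraph{Proof strategy.}
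The proof of \eqref{eq:old} changes single coordinates of a path and rotates it cyclically. Both operations can create forbidden transitions. We instead cut the path into independent loops based at $o$, each of length at least $2H$, and apply the Efron--Stein inequality to the loops. A loop that lies inside the window can be moved to the first visit to $o$ without changing the counts. It can then be removed by $O(H)$ shifts, at a mean squared cost of $O(H^2)$ times the Dirichlet form. At most $n/(2H)$ loops fit in the window, which gives the constant $O(nH)$. A martingale argument covers short windows.

For Theorem~\ref{thm:limit}, we show that averaging over a long stretch of the path makes any count statistic locally almost linear, with an error that is small relative to its Dirichlet form. Most of its martingale increments then behave like those of an additive functional.

Several ingredients have earlier sources. Adamczak~\cite[Section~3.4]{Adamczak} used regeneration blocks to prove a bounded-difference inequality for symmetric functions of a Markov chain. Here no worst-case bound on differences is available, and each block must be charged to the averaged energy of a shift. The order $n^{-2}$ for short windows agrees with the familiar diffusive heuristic for the slithering-snake algorithm; see Sokal~\cite{Sokal}. Martingale projections and the Poisson equation are used as in Gordin's method~\cite{Gordin}, and we estimate martingale increments by coupling two futures, as is done in \cite[Section~4.2]{XXZ}.

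\subsection*{Organization of the paper}

Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:kernel} restates the lower bound as a Poincar\'e inequality. Sections~\ref{sec:lower}, \ref{sec:upper} and~\ref{sec:limit} prove Theorems~\ref{thm:main}, \ref{thm:sharp} and~\ref{thm:limit}, respectively. Section~\ref{sec:discussion} returns to the comparison problem.

\section{Notation and hitting-time estimates}\label{sec:notation}

Throughout, $P$ is irreducible and reversible with respect to $\pi$. Its eigenvalues are $1=\lambda_1>\lambda_2\ge\cdots\ge\lambda_m$, and its $r$-step probabilities are $p^r(x,y)$. For a kernel $Q$ reversible with respect to $\rho$, we set
\[
\cE_Q(h,h):=\langle h,(I-Q)h\rangle_\rho,
\qquad
\Gap(Q):=\inf_{\Var_\rho(h)>0}\frac{\cE_Q(h,h)}{\Var_\rho(h)},
\]
with $\inf\emptyset=\infty$. In particular $\gamma=1-\lambda_2$. We write $|h|_\pi$ for the norm of $L^2(\pi)$ and $\|Z\|$ for the $L^2$ norm of a random variable.

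Let $\cF_t:=\sigma(X_s:s\le t)$, let $\theta$ be the left shift on paths, and let $\Pp_x$ be the law given $X_0=x$. By reversibility, $(X_{s-t})_{t\in\Z}$ has the law of $X$ for each fixed $s$. Put $\tau_o:=\min\{t\ge0:X_t=o\}$ and $H_o:=\max_x\E_x\tau_o$, so that $H=\min_oH_o\ge1$. The following estimates are standard.

\begin{lemma}[Hitting times]\label{lem:hitting}
We have $\E_x\tau_o^r\le r!\,H_o^r$ for all $x,o\in\Om$ and integers $r\ge1$. Moreover,
\[
\frac1\gamma\le H\le2\sum_{j=2}^m\frac1{1-\lambda_j}\le\frac{2(m-1)}{\gamma}.
\]
\end{lemma}

\begin{proof}
Bound $\tau_o^r$ by $r!$ times the number of tuples $0\le t_1\le\cdots\le t_r<\tau_o$, and apply the Markov property successively. This gives the moment bound.

Let $P_o$ be the restriction of $P$ to $\Om\setminus\{o\}$. The matrix $(I-P_o)^{-1}$ is positive definite in $L^2(\pi)$, has nonnegative entries, and has row sums $\E_x\tau_o\le H_o$. Its eigenvalues are therefore at most $H_o$. Hence $\Var_\pi(h)\le|h-h(o)|_\pi^2\le H_o\cE_P(h,h)$ for all $h$, so $1/\gamma\le H$.

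Let $K:=\sum_{j\ge2}(1-\lambda_j)^{-1}$. The random target and eigentime identities \cite[Chapters~10 and~12]{LP} state that $\sum_z\pi(z)\E_x\tau_z=K$ for every $x$. By averaging, some $o$ satisfies $\sum_z\pi(z)\E_z\tau_o\le K$. For this $o$ and every $x$,
\[
\E_x\tau_o\le\sum_z\pi(z)(\E_x\tau_z+\E_z\tau_o)\le2K.\qedhere
\]
\end{proof}

\section{The count kernel and its Poincar\'e inequality}\label{sec:kernel}

Let $e_x$ be the unit vector of $\Z^\Om$ at $x$, so that $Y_t=\sum_{r=t}^{t+n-1}e_{X_r}$. Let $\tmun$ be the law of $Y_0$. The kernel $\tPn$ acts on the support of $\tmun$. Reversing $(X_0,\ldots,X_n)$ exchanges $Y_0$ and $Y_1$, so $\tPn$ is reversible with respect to $\tmun$ \cite[Proposition~3.1]{XXZ}.

Given a real function $F$ on the support of $\tmun$, we shall always write
\[
f_t:=F(Y_t),\qquad D_t:=f_{t+1}-f_t,\qquad \cE:=\cE_{\tPn}(F,F).
\]
Since $(Y_t,Y_{t+1})$ is distributed as one stationary step of $\tPn$,
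\begin{equation}\label{eq:energy}
\Var_{\tmun}(F)=\Var(f_0),\qquad \|D_t\|^2=2\cE\quad(t\in\Z).
\end{equation}
We use the kernel only through \eqref{eq:energy}. In particular, we never treat $(Y_t)$ as a Markov process.

\begin{theorem}[Poincar\'e inequality]\label{thm:poincare}
For every $n\ge2$ and every $F$,
\[
\Var_{\tmun}(F)\le n\min\left\{80H,\ \frac1\gamma+n-1\right\}\cE_{\tPn}(F,F).
\]
\end{theorem}

This is the first inequality of Theorem~\ref{thm:main}. The second follows from Lemma~\ref{lem:hitting}.

\section{Proof of the lower bound}\label{sec:lower}

\subsection{Reduction to two estimates}

The first estimate is useful for short windows. Its proof applies to any function of the ordered window.

\begin{proposition}[Short windows]\label{prop:short}
For every $F$, $\ \Var(f_0)\le n(\gamma^{-1}+n-1)\,\cE$.
\end{proposition}

The second uses the fact that $f_0$ ignores the order of the states.

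\begin{proposition}[Long windows]\label{prop:long}
For every $F$, $\ \Var(f_0)\le(67\,nH+776\,H^2)\,\cE$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:poincare}]
In view of Proposition~\ref{prop:short}, only the constant $80nH$ remains to be proved. If $n\le79H$, then $\gamma^{-1}+n-1\le80H$ by Lemma~\ref{lem:hitting}. If $n>79H$, then $776H^2\le10nH$, and Proposition~\ref{prop:long} applies.
\end{proof}

\subsection{A martingale estimate for short windows}\label{sec:short}

Define the orthogonal projections $\Pi_t:=\E[\,\cdot\mid\cF_t]-\E[\,\cdot\mid\cF_{t-1}]$, and set
\[
b_t:=\|\Pi_tf_0\|,\qquad h(x):=\E_xf_0-\E f_0 .
\]

\begin{proof}[Proof of Proposition~\ref{prop:short}]
The variable $f_0$ depends only on $X_0,\ldots,X_{n-1}$. Hence $b_n=0$, $b_0^2=|h|_\pi^2-|Ph|_\pi^2$, and
\begin{equation}\label{eq:doob}
\Var(f_0)=|h|_\pi^2+\sum_{t=1}^{n-1}b_t^2 .
\end{equation}
By stationarity $\|\Pi_tf_1\|=b_{t-1}$, so $\|\Pi_tD_0\|\ge|b_{t-1}-b_t|$. Also $\E[D_0\mid\cF_0]=(Ph-h)(X_0)$. The martingale decomposition of $D_0$ therefore gives
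\begin{equation}\label{eq:gradient}
|(I-P)h|_\pi^2+\sum_{t=1}^n(b_{t-1}-b_t)^2\le2\cE .
\end{equation}
By Cauchy--Schwarz, $b_t^2\le(n-t)\sum_{r=1}^n(b_{r-1}-b_r)^2$ for $0\le t\le n$. So the sum in \eqref{eq:doob} is at most $n(n-1)\cE$. For the remaining term,
\begin{equation}\label{eq:h}
2\gamma|h|_\pi^2\le2\langle h,(I-P)h\rangle_\pi=|(I-P)h|_\pi^2+b_0^2 .
\end{equation}
By \eqref{eq:gradient} and the bound on $b_0^2$, the right-hand side is at most $2n\cE$.
\end{proof}

\subsection{The cost of removing a loop}\label{sec:loops}

Fix any state $o$ and any integer $\ell\ge1$. Define
\[
T_0:=\tau_o,\qquad T_i:=\min\{t\ge T_{i-1}+\ell:X_t=o\},\qquad
B_i:=(X_{T_{i-1}+1},\ldots,X_{T_i})\quad(i\ge1).
\]
Let $B_0$ record $T_0$ and $(X_t)_{t\le T_0}$. By the strong Markov property, the \emph{loops} $B_1,B_2,\ldots$ are i.i.d.\ and independent of $B_0$. We write $|B_i|$ for the length of a loop.

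Call a finite word \emph{incomplete} if it has no two occurrences of $o$ at distance $\ell$ or more. This property is preserved by reversal and by passing to a contiguous subword. The word $(X_0,\ldots,X_t)$ is incomplete exactly when $t<T_1$.

The total change of $F$ up to time $T_1$ is at most
\[
S:=\sum_{t=0}^{T_1-1}|D_t| .
\]
The summands may be strongly correlated with $T_1$. Time reversal allows us to bound $S$ nevertheless.

\begin{lemma}[Sliding through one loop]\label{lem:slide}
We have $\|S\|^2\le8(\ell+2H_o)^2\cE$.
\end{lemma}

\begin{proof}
The $D_t$ are bounded and $T_1$ has all moments, so $\|S\|<\infty$. If $0\le t\le r<T_1$, then $(X_t,\ldots,X_r)$ is incomplete, that is, $r-t<T_1\circ\theta^t$. Hence
\[
S^2\le2\sum_{t<T_1}|D_t|\sum_{t\le r<T_1}|D_r|
\le2\sum_{t\ge0}\1_{\{T_1>t\}}\,\bigl(|D_0|S\bigr)\circ\theta^t .
\]
The last factor depends only on $X_t,X_{t+1},\ldots$. Given these variables, $(X_t,X_{t-1},\ldots,X_0)$ is a $P$-chain started at $X_t$. Incompleteness is invariant under reversal, so the conditional probability of $\{T_1>t\}$ is $\Pp_y(T_1>t)$ with $y=X_t$. Summing over $t$ and using stationarity,
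\[
\|S\|^2\le2\sum_y\pi(y)\,\E_y[T_1]\,\E_y\bigl[|D_0|S\bigr]\le2(\ell+2H_o)\|D_0\|\,\|S\| .
\]
The claim follows from \eqref{eq:energy}.
\end{proof}

Let $g_s:=f_{s-n+1}$ be the value of $F$ on the window that ends at time $s$. It is $\cF_s$-measurable. When a function such as $f_0$ or $f_{T_0}$ is evaluated on a path other than $X$, we display that path as an argument.

\begin{lemma}[Comparisons at the two ends]\label{lem:ends}
\leavevmode
\begin{enumerate}
\item[(a)] There is a variable $S^*$ with the law of $S$ such that $|f_0-g_s|\le S^*$ whenever $s\le n-1$ and $(X_s,\ldots,X_{n-1})$ is incomplete.
\item[(b)] Let $\omega$ be a stationary path and $B$ an independent copy of $B_1$. Let $\omega^B$ be obtained by inserting $B$ after time $T_0(\omega)$, moving the later coordinates to the right. Then
\[
\|f_0(\omega)-f_{T_0}(\omega)\|\le\|S\|,
\qquad
\|f_0(\omega^B)-f_{T_0}(\omega)\|\le\|S\| .
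\]
\item[(c)] If $s\ge0$, $\omega_s=o$ and $s+|B|\le n-1$, then inserting $B$ after time $s$ produces a path with the same $Y_0$ as $\omega^B$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), put $X_t^*:=X_{n-1-t}$ and $S^*:=S(X^*)$. Then $f_t(X^*)=f_{-t}$, and the hypothesis says that $n-1-s<T_1(X^*)$. Now telescope.

For (b), the first bound follows by telescoping. For the second, note that $\omega^B$ is again a stationary path, because its loops are i.i.d., and that $f_{T_0}(\omega)=f_{T_1}(\omega^B)$.

For (c), both windows consist of the letters of $B$ and of $(\omega_0,\ldots,\omega_{n-1-|B|})$.
\end{proof}

\subsection{From loops to the variance}

\begin{proof}[Proof of Proposition~\ref{prop:long}]
Choose $o$ with $H_o=H$, and take $\ell:=\lceil2H\rceil\in[2H,3H]$. For $i\ge1$, let $f_0^{(i)}$ be the value of $f_0$ after $B_i$ is replaced by an independent copy $B_i'$, and put $T_i':=T_{i-1}+|B_i'|$. The variable $f_0$ is a function of the independent variables $B_0,\ldots,B_n$. The Efron--Stein inequality \cite[Theorem~3.1]{BLM} gives
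\begin{equation}\label{eq:ES}
\Var(f_0)\le\E\Var(f_0\mid B_1,B_2,\ldots)+\frac12\sum_{i\ge1}\E\bigl(f_0-f_0^{(i)}\bigr)^2 .
\end{equation}
Since $f_{T_0}$ is a function of $B_1,B_2,\ldots$, the first term is at most $\|f_0-f_{T_0}\|^2\le\|S\|^2$. The $i$-th difference vanishes when $T_{i-1}\ge n-1$. Two cases remain.

\medskip
\noindent\textbf{Step 1. Both loops end inside the window.}

Suppose that $T_i,T_i'\le n-1$, which is possible only for $i\le n/\ell$. Let $\omega$ be the path with $B_i$ deleted. It is stationary and independent of $(B_i,B_i')$. By Lemma~\ref{lem:ends}(c), on the present event $f_0=f_0(\omega^{B_i})$ and $f_0^{(i)}=f_0(\omega^{B_i'})$. By part (b),
\[
\frac12\E\bigl(f_0(\omega^{B_i})-f_0(\omega^{B_i'})\bigr)^2
=\E\Var\bigl(f_0(\omega^{B_i})\mid\omega\bigr)\le\|S\|^2 .
\]
This case contributes at most $(n/\ell)\|S\|^2$ to \eqref{eq:ES}.

\medskip
\noindent\textbf{Step 2. One of the loops crosses the right endpoint.}

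Let $A_i:=\{T_{i-1}<n-1<T_i\}$. By the symmetry between $B_i$ and $B_i'$, this case contributes at most
\begin{equation}\label{eq:cross}
\sum_i\E\bigl[(f_0-f_0^{(i)})^2;A_i\bigr]
\le2\sum_i\E\bigl[(f_0-g_{T_{i-1}})^2;A_i\bigr]
+2\sum_i\E\bigl[(f_0^{(i)}-g_{T_{i-1}})^2;A_i\bigr].
\end{equation}
The events $A_i$ are disjoint, and on $A_i$ the word $(X_{T_{i-1}},\ldots,X_{n-1})$ is incomplete. By Lemma~\ref{lem:ends}(a), the first sum on the right is at most $\|S\|^2$.

In the second sum we exchange $B_i$ and $B_i'$, which does not affect $g_{T_{i-1}}$. With $L$ distributed as $|B_1|$ and independent of $X$, that sum becomes
\[
\E\sum_i(f_0-g_{T_{i-1}})^2\,\1_{\{n-1-L<T_{i-1}<n-1\}} .
\]
At most $L/\ell+1$ indices contribute. For each of them, $|f_0-g_{T_{i-1}}|\le\sum_{t=-L}^{-1}|D_t|$. Conditioning on $L$ bounds the sum by $2\cE\,\E[L^3/\ell+L^2]$. Now $L-\ell$ is a hitting time of $o$ from a random state, so Lemma~\ref{lem:hitting} gives
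\[
\E L^2\le\ell^2+2\ell H+2H^2\le17H^2,
\qquad
\frac{\E L^3}{\ell}\le\ell^2+3\ell H+6H^2+\frac{6H^3}{\ell}\le27H^2 .
\]
Thus \eqref{eq:cross} is at most $2\|S\|^2+176H^2\cE$.

\medskip
\noindent\textbf{Step 3. Summation.}

We have proved that $\Var(f_0)\le(n/\ell+3)\|S\|^2+176H^2\cE$. Lemma~\ref{lem:slide} gives $\|S\|^2\le200H^2\cE$. Since $(\ell+2H)^2/\ell$ is increasing for $\ell\ge2H$, it also gives $\|S\|^2/\ell\le\frac{200}{3}H\cE$. The proposition follows.
\end{proof}

\section{Upper bounds for the spectral gap}\label{sec:upper}

Linear test functions give the following bounds \cite[Theorem~5.1 and Corollary~5.2]{XXZ}:
\begin{align}
\Gap(\tPn)&\le\frac\gamma n&&\text{if }\gamma\le1,\label{eq:linear}\\
\limsup_{n\to\infty}n\Gap(\tPn)&\le\frac{\gamma}{2-\gamma}&&\text{if }\gamma<2.\label{eq:limsup}
\end{align}
To go below \eqref{eq:linear}, we use a chain on a cycle with a strong drift toward one point. The edge opposite that point is crossed very rarely. When a crossing occurs near an end of the window, the counts reveal its distance from that end, and a shift changes this distance by only one.

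\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
If $m\le4$, apply \eqref{eq:linear} to $p(x,y)=(1-\gamma)\1_{\{x=y\}}+\gamma/m$. Assume now that $m\ge5$. Put $k:=\lfloor(m-1)/2\rfloor$, so that $k\ge2$ and $k\ge m/3$. All limits below are taken as $\varepsilon\downarrow0$ with $n,m,\gamma$ fixed.

\medskip
\noindent\textbf{Step 1. The kernel.}

Let $\Om=\{-k,\ldots,k\}$, with one extra state $z$ if $m$ is even. Define symmetric weights by
\[
c(0,0)=1,\quad c(0,z)=\varepsilon,\quad c(k,-k)=\varepsilon^{k+1},\quad
c(j-1,j)=c(1-j,-j)=\varepsilon^j\ \ (1\le j\le k).
\]
Give weight $\varepsilon^{k+2}$ to all other pairs, including the other diagonal pairs. The kernel $Q_\varepsilon(x,y):=c(x,y)/\sum_vc(x,v)$ is positive and reversible. It converges to the deterministic kernel that moves one step toward $0$ and then stays there, whose eigenvalues are $1,0,\ldots,0$. Hence $\Gap(Q_\varepsilon)\to1$. For small $\varepsilon$,
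\[
P:=I+\frac{\gamma}{\Gap(Q_\varepsilon)}(Q_\varepsilon-I)
\]
is therefore a positive reversible kernel with gap exactly $\gamma$. It satisfies $\pi(\pm k)=O(\varepsilon^k)$ and $\pi(x)p(x,y)=(\gamma+o(1))c(x,y)$ for $x\ne y$.

\medskip
\noindent\textbf{Step 2. The test function.}

Set
\[
F(\eta):=\1_{\{\eta_k>0,\ \eta_{-k}>0\}}\min\Bigl\{\sum_{j=1}^k\eta_j,\ \sum_{j=1}^k\eta_{-j}\Bigr\}.
\]
For $1\le i\le n$, let $A_i$ be the event that $\{X_{i-1},X_i\}=\{k,-k\}$. These events have a common probability $w=(2\gamma+o(1))\varepsilon^{k+1}$.

Suppose that $(X_0,\ldots,X_n)$ visits both $k$ and $-k$ but no $A_i$ occurs. Then the path either jumps along an edge of weight $\varepsilon^{k+2}$, or visits one of $\pm k$ and later makes $k$ steps away from $0$. These possibilities have probabilities $O(\varepsilon^{k+2})$ and $O(\varepsilon^{2k})$. So $f_0=f_1=0$ outside $\bigcup_iA_i$, except on an event of probability $o(w)$.

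Given $A_i$ and the direction of the crossing, the paths read forward from $X_i$ and backward from $X_{i-1}$ are independent $P$-chains. In the limit each moves toward $0$ with probability $\gamma$ and otherwise holds, until it is absorbed at $0$. In particular $\Pp(A_i\cap A_j)=o(w)$ for $i\ne j$. The two absorption times $U,V$ are independent, and each is the time of the $k$-th success in Bernoulli$(\gamma)$ trials. Given $A_i$, the pair $(f_0,f_1)$ thus converges in law to $(\varphi(i),\varphi(i-1))$, where
\[
\varphi(i):=\min\{M,i,n-i\},\qquad M:=\min\{U,V,\lfloor n/2\rfloor\}.
\]

\medskip
\noindent\textbf{Step 3. The Rayleigh quotient.}

We have $\sum_{i=1}^n(\varphi(i)-\varphi(i-1))^2=2M$ and $\sum_{i=1}^n\varphi(i)=M(n-M)\ge nM/2$. By Cauchy--Schwarz, $\sum_i\varphi(i)^2\ge nM^2/4$. Since $(\E f_0)^2=O(w^2)$, it follows that
\[
\cE=w\,\E M+o(w),\qquad \Var(f_0)\ge\frac{wn}4(\E M)^2-o(w).
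\]
Markov's inequality for the number of successes gives $\Pp(U\le u)\le u\gamma/k$. Put $r:=\min\{\lfloor n/2\rfloor,k/\gamma\}\ge\frac13\min\{n,m/\gamma\}$. Then $\E M\ge\int_0^r(1-u/r)^2\,du=r/3$. For small enough $\varepsilon$ we conclude that
\[
\frac n\gamma\Gap(\tPn)\min\{m,n\gamma\}\le37 .
\]
Combine this with \eqref{eq:linear} and $\min\{m,1+n\gamma\}\le1+\min\{m,n\gamma\}$.
\end{proof}

\section{The exact constant for a fixed kernel}\label{sec:limit}

In this section $P$ is fixed with $\gamma<2$, and
\[
\kappa:=\frac{2-\gamma}{\gamma}=\frac{1+\lambda_2}{1-\lambda_2}.
\]
Constants denoted by $C$ depend only on $P$ and on their subscripts. They never depend on $n$ or $F$.

\subsection{Reduction to an estimate for martingale increments}

Recall the numbers $b_t$ from Section~\ref{sec:short}. We bound them in pairs so that chains of period two are included.

\begin{proposition}[Increments away from the endpoints]\label{prop:bulk}
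For every $\varepsilon>0$ there is an integer $t_0=t_0(P,\varepsilon)$ such that, for all $n$ and $F$,
\[
b_{t+1}^2+b_{t+2}^2\le2(\kappa+\varepsilon)\cE\qquad\text{whenever }t_0\le t\le n-t_0 .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Let $n\ge2t_0$. By \eqref{eq:gradient}, $|b_{t-1}-b_t|\le\sqrt{2\cE}$. Together with the proposition, this gives $b_t^2\le C_\varepsilon\cE$ for all $0\le t\le n$. Then \eqref{eq:gradient} and \eqref{eq:h} give $|h|_\pi^2\le C_\varepsilon\cE$. Grouping the interior terms of \eqref{eq:doob} in pairs, we obtain
\[
\Var_{\tmun}(F)\le\bigl((\kappa+\varepsilon)n+C_\varepsilon\bigr)\cE_{\tPn}(F,F).
\]
Hence $\liminf_nn\Gap(\tPn)\ge1/\kappa$. The reverse inequality is \eqref{eq:limsup}.
\end{proof}

\subsection{Local changes and linearization}

We first bound the effect of changing an interval of the path.

\begin{lemma}[Local changes]\label{lem:local}
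For $0\le s\le n-1$ and $j\ge1$, there is a function $Z$ of the coordinates $(X_r)_{r\notin(s,s+j)}$ such that $\|f_0-Z\|\le Cj\sqrt{\cE}$.
\end{lemma}

\begin{proof}
Let $\sigma:=\min\{r\ge s+j:X_r=X_s\}$, and let $X^-$ be the path with $B:=(X_{s+1},\ldots,X_\sigma)$ deleted. Put $Z:=f_0(X^-)$ if $\sigma\le n-1$, and $Z:=g_s$ otherwise. This variable does not depend on the coordinates in $(s,s+j)$.

Work on $\{X_s=o\}$, and use Section~\ref{sec:loops} with this $o$ and $\ell=j$. If $\sigma>n-1$, then $(X_s,\ldots,X_{n-1})$ is incomplete, so $|f_0-Z|\le S^*$. For the other case, note that given $X_s=o$, the pair $(X^-,B)$ has the law of the pair $(\omega,B)$ of Lemma~\ref{lem:ends} given $\omega_s=o$. Parts (c) and (b) of that lemma yield
\[
\E\bigl[(f_0-Z)^2;X_s=o,\ \sigma\le n-1\bigr]\le\|f_0(\omega^B)-f_0(\omega)\|^2\le4\|S\|^2 .
\]
Apply Lemma~\ref{lem:slide} and sum over $o$.
\end{proof}

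A reversible chain has one or two cyclic classes. Let $\Lambda\subset\Z^\Om$ be the lattice of vectors whose sum over each class is zero. Two states in the same class are joined by a walk of even length. So the classes are the connected components of the graph in which $y$ and $y'$ are adjacent when $p(z,y)p(z,y')>0$ for some $z$. A spanning forest of this graph gives a basis
\[
d_i=e_{y_i'}-e_{y_i}\quad(1\le i\le q)
\]
of $\Lambda$, together with states $z_i$ such that $p(z_i,y_i)p(z_i,y_i')>0$. We have $q\ge1$ because $\gamma<2$.

Call a random vector $W\in\Z^\Om$ \emph{$\delta$-smooth} if, for each $i$, the laws of $W$ and $W+d_i$ are within $\delta$ in total variation. The next lemma uses the usual device from local limit theory of extracting a binomial component.

\begin{lemma}[Long bridges have smooth counts]\label{lem:smooth}
There are numbers $\delta_s\to0$ such that $\sum_{r=1}^{s-1}e_{X_r}$ is $\delta_s$-smooth under $\Pp_x(\,\cdot\mid X_s=y)$ whenever $p^s(x,y)>0$.
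\end{lemma}

\begin{proof}
Fix $x$ and $i$. Choose a parity of $r$ for which $X_{r-1}$ lies in the class of $z_i$. Let $I$ be the set of $r\in[1,s-1]$ of this parity such that $X_{r-1}=X_{r+1}=z_i$ and $X_r\in\{y_i,y_i'\}$. Since $P^2$ is irreducible on each class, $|I|\to\infty$ in probability. This remains true given $X_s=y$, because the nonzero values of $p^s(x,y)$ are bounded away from zero.

Given $I$ and the coordinates outside $I$, the variables $(X_r)_{r\in I}$ are i.i.d.\ with a fixed nondegenerate law on $\{y_i,y_i'\}$. The count vector is then a constant plus $d_i$ times a binomial variable with $|I|$ trials. The total-variation distance between this binomial law and its translate by one tends to zero as $|I|\to\infty$.
\end{proof}

Averaging over a smooth vector makes every function almost affine on bounded sets. We need an error bound that involves only the differences that are allowed by a given set $\cC$.

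\begin{lemma}[Linearization]\label{lem:linear}
Let $W$ be $\delta$-smooth with finite support. Let $\cC\subset\Z^\Om$ lie in the $\ell^1$ ball of radius $R$ about the origin. Suppose that $\cC$ contains points $c_i$ and $c_i+d_i$, $1\le i\le q$, all in one coset of $\Lambda$. For $\Phi:\Z^\Om\to\R$, put
\[
\overline\Phi(c):=\E\Phi(c+W),\qquad V:=\max_{c,c'\in\cC}\|\Phi(c'+W)-\Phi(c+W)\| .
\]
Let $a$ be the linear form on $\Lambda$ with $a(d_i)=\overline\Phi(c_i+d_i)-\overline\Phi(c_i)$. Then
\[
|\overline\Phi(c')-\overline\Phi(c)-a(c'-c)|\le C_R\sqrt\delta\,V
\qquad\text{for }c,c'\in\cC\text{ with }c'-c\in\Lambda .
\]
\end{lemma}

\begin{proof}
Call $w\mapsto\Phi(c'+w)-\Phi(c+w)$ an \emph{increment} if $c,c'\in\cC$. Suppose that increments $\varphi_1,\ldots,\varphi_r$ and vectors $v_1,\ldots,v_r\in\Lambda$ satisfy $\sum_j\varphi_j(w+v_j)=0$ for all $w$, where $r$ and the $v_j$ are bounded in terms of $R$. We claim that
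\begin{equation}\label{eq:transfer}
\Bigl|\sum_j\E\varphi_j(W)\Bigr|\le C_R\sqrt\delta\,V .
\end{equation}
Let $\nu_j$ be the law of $W-v_j$, and let $\nu$ be the pointwise minimum of the $\nu_j$. By smoothness, each measure $\nu_j-\nu$ has mass at most $C_R\delta$. Since $0\le\nu_j-\nu\le\nu_j$, Cauchy--Schwarz gives
\[
\Bigl|\E\varphi_j(W)-\int\varphi_j(w+v_j)\,d\nu(w)\Bigr|
=\Bigl|\int\varphi_j(w+v_j)\,d(\nu_j-\nu)(w)\Bigr|\le\sqrt{C_R\delta}\,V .
\]
The integrals against $\nu$ sum to zero, which proves \eqref{eq:transfer}.

Now let $d:=c'-c\in\Lambda$ and $\psi(w):=\Phi(c+w)-\Phi(c_1+w)$. Then
\[
\Phi(c'+w)-\Phi(c+w)=\psi(w+d)-\psi(w)+\bigl[\Phi(c_1+d+w)-\Phi(c_1+w)\bigr].
\]
Telescope the bracket along a path from $c_1$ to $c_1+d$ with at most $C_R$ steps $\pm d_i$. Up to sign, each term is a $\Lambda$-translate of the increment from $c_i$ to $c_i+d_i$. Apply \eqref{eq:transfer} to the resulting identity. The two terms $\E\psi(W)$ cancel, and the telescoped terms add up to $a(d)$.
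\end{proof}

\subsection{Proof of the increment estimate}

\begin{proof}[Proof of Proposition~\ref{prop:bulk}]
If $\cE=0$, then $f_0$ is constant by Proposition~\ref{prop:short}. We may therefore assume that $\cE=1$. Put
\[
\Delta:=\E[f_0\mid\cF_{t+2}]-\E[f_0\mid\cF_t],
\qquad\text{so that}\qquad\|\Delta\|^2=b_{t+1}^2+b_{t+2}^2 .
\]
Fix $\alpha\in(0,1/2)$. We shall choose a large integer $j$, then a large integer $k>j+m+3$, and finally $t_0$, all depending only on $P$ and $\alpha$. We assume that $t\ge2k$ and that $s:=n-t-2k\ge2$.

\medskip
\noindent\textbf{Step 1. Construction of a random slope.}

Split the coordinates $X_{-1},\ldots,X_n$ by setting
\begin{align*}
\cG&:=\sigma(X_k,\ldots,X_{t-k};\ X_{t+k};\ X_{n-k}),\\
\Xi&:=\bigl(X_r:\ r\in[-1,k)\cup(t-k,t+k)\cup(n-k,n]\bigr),\\
W&:=\textstyle\sum_{t+k<r<n-k}e_{X_r}.
\end{align*}
Given $\cG$, the vector $W$ and the three groups of coordinates in $\Xi$ are independent, and $W$ is $\delta_s$-smooth. Call a value of $\Xi$ \emph{possible} if its conditional probability given $\cG$ is positive. That probability is then at least $1/C_k$.

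For $i\in\{-1,0,1\}$ we have $Y_i=\zeta+N_i(\Xi)+W$. Here $\zeta$ counts the coordinates that generate $\cG$, and $N_i(\Xi)$ counts the coordinates of $\Xi$ in the window of $Y_i$. Since $\cG$ determines the cyclic class of every coordinate, the possible values of $N_i(\Xi)$ lie in one coset of $\Lambda$ for each $i$.

Extend $F$ by zero to $\Z^\Om$. We apply Lemma~\ref{lem:linear} conditionally on $\cG$, with $\Phi:=F(\zeta+\cdot)$ and with $\cC$ the set of all possible values of $N_{-1}(\Xi)$, $N_0(\Xi)$ and $N_1(\Xi)$. We may take $R=4k$. The required points $c_i,c_i+d_i$ occur among the values of $N_0(\Xi)$. Indeed, after time $n-k$ the path can walk to $z_i$, visit either $y_i$ or $y_i'$, and return to $z_i$, all before time $n-1$.

We next bound the $\cG$-measurable quantity $V$ of that lemma. The lower bound on the probabilities of possible values, and the triangle inequality, give
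\[
V^2\le C_k\,\E\bigl[\Var(f_0\mid\cG,W)+D_0^2+D_{-1}^2\bigm|\cG\bigr].
\]
Apply the Efron--Stein inequality to the three groups in $\Xi$, conditionally on $(\cG,W)$. By the Markov property, the resulting terms are the mean conditional variances of $f_0$ given the coordinates outside $(-\infty,k)$, outside $(t-k,t+k)$, and outside $(n-k,\infty)$. The first and third are at most $\|f_0-f_k\|^2\le2k^2$ and $\|f_0-f_{1-k}\|^2\le2k^2$. The second is at most $Ck^2$ by Lemma~\ref{lem:local}. Hence $\|V\|\le C_k$.

We obtain a $\cG$-measurable linear form $a$ and a $\cG$-measurable error $\varrho\ge0$ such that
\begin{equation}\label{eq:affine}
|\overline\Phi(c')-\overline\Phi(c)-a(c'-c)|\le\varrho
\quad(c,c'\in\cC,\ c'-c\in\Lambda),
\qquad\|\varrho\|\le C_k\sqrt{\delta_s}.
\end{equation}
Once $k$ is fixed, we choose $t_0$ so large that $\|\varrho\|\le\alpha$. We identify $a$ with the unique function on $\Om$ that has $\pi$-mean zero on each class and satisfies $a(v)=\sum_xv_xa(x)$ for $v\in\Lambda$. The same formula defines $a(v)$ for all $v\in\R^\Om$.

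\medskip
\noindent\textbf{Step 2. The Dirichlet form bounds the slope.}

Let $\pi_r$ be $\pi$ conditioned on the class of $X_r$. This measure is $\cG$-measurable, and $\pi_r+\pi_{r+1}=2\pi$ in both the aperiodic and the periodic case.

We have $\E[D_0\mid\cG,\Xi]=\overline\Phi(N_1(\Xi))-\overline\Phi(N_0(\Xi))$ and $N_1(\Xi)-N_0(\Xi)=e_{X_n}-e_{X_0}$. Use \eqref{eq:affine} to compare each of the two terms with its value at one fixed possible configuration. This gives a $\cG$-measurable $\beta$ such that
\[
\bigl|\E[D_0\mid\cG,\Xi]-\beta-a(X_n)+a(X_0)\bigr|\le2\varrho .
\]
Given $\cG$, the states $X_0$ and $X_n$ are independent, with laws $p^k(X_k,\cdot)$ and $p^k(X_{n-k},\cdot)$. For large $k$ these laws dominate $(1-\alpha)\pi_0$ and $(1-\alpha)\pi_n$. Taking conditional variances, we find that
\[
(1-\alpha)\,\E\bigl[\pi_0(a^2)+\pi_n(a^2)\bigr]\le\|\beta+a(X_n)-a(X_0)\|^2\le(\sqrt2+2\alpha)^2 .
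\]
The same argument for $D_{-1}$ gives this bound with $\pi_{-1}$ and $\pi_{n-1}$. Adding the two bounds,
\begin{equation}\label{eq:slope}
\E|a|_\pi^2\le\frac{(1+\sqrt2\,\alpha)^2}{1-\alpha}.
\end{equation}

\medskip
\noindent\textbf{Step 3. Coupling two futures.}

Let $(X_r'')_{r\ge t}$ be a $P$-chain started at $X_t$ and conditionally independent of $X$ given $X_t$. Put $J:=\min\{i\ge2:X_{t+i}''=X_{t+i}\}$. Let $X'$ equal $X''$ on $(t,t+J)$ and $X$ elsewhere, and write $f_0':=f_0(X')$. Given $\cF_{t+2}$, the path $(X_r')_{r\ge t}$ is a $P$-chain started at $X_t$. Hence $X'$ is stationary and $\Delta=\E[f_0-f_0'\mid\cF_{t+2}]$.

The chains $X$ and $X''$ are in the same class at every time. So $\Pp(J\ge i\mid\cF_{t+2})\le C\vartheta^i$ for some $\vartheta=\vartheta(P)<1$. On $\{J=i\}$, the paths $X$ and $X'$ agree outside $(t,t+i)$. Lemma~\ref{lem:local}, applied to each of them, gives $\|(f_0-f_0')\1_{\{J=i\}}\|\le Ci$. By conditional Cauchy--Schwarz,
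\[
\bigl\|\E[(f_0-f_0')\1_{\{J>j\}}\mid\cF_{t+2}]\bigr\|\le C\sum_{i>j}i\,\vartheta^{i/2}\le\alpha
\]
if $j$ is large. This choice of $j$ does not involve $k$.

On $\{J\le j\}$, the path $X'$ is obtained from $X$ by replacing $\Xi$ with a possible value that is determined by $\Xi$ and $X''$. The vector $W$ is independent of $(\Xi,X'',\cF_{t+2})$ given $\cG$. Averaging over $W$ and using \eqref{eq:affine} therefore replaces $(f_0-f_0')\1_{\{J\le j\}}$ by $a(M)$, up to an error $\varrho$, where
\[
M:=\1_{\{J\le j\}}\sum_{i=1}^J\bigl(e_{X_{t+i}}-e_{X_{t+i}'}\bigr).
\]
By Jensen's inequality,
\begin{equation}\label{eq:delta}
\|\Delta\|\le2\alpha+\bigl\|a\bigl(\E[M\mid\cG\vee\cF_{t+2}]\bigr)\bigr\| .
\end{equation}

\medskip
\noindent\textbf{Step 4. Identification of the constant.}

Set $M_\infty:=\sum_{i\ge1}\E[e_{X_{t+i}}-e_{X_{t+i}'}\mid\cF_{t+2}]$. The tail bound on $J$ shows that $\E[M\mid\cF_{t+2}]\to M_\infty$ uniformly as $j\to\infty$. Conditioning also on $\cG$ multiplies the conditional law of $(X_{t+1},\ldots,X_{t+j},X'')$ by the density
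\[
p^{k-j}(X_{t+j},X_{t+k})\big/p^{k-2}(X_{t+2},X_{t+k}).
\]
For fixed $j$, this density tends to one uniformly as $k\to\infty$. Taking first $j$ and then $k$ large, we ensure that
\begin{equation}\label{eq:Minfty}
\bigl|a\bigl(\E[M\mid\cG\vee\cF_{t+2}]\bigr)-a(M_\infty)\bigr|\le\alpha|a|_\pi .
\end{equation}

The function $a$ has mean zero on each class, so it is orthogonal to the eigenfunctions of $P$ with eigenvalue $\pm1$. Thus $u:=\sum_{r\ge0}P^ra$ converges, $a=u-Pu$, and
\begin{align*}
a(M_\infty)&=a(X_{t+1})+u(X_{t+2})-Pu(X_t)\\
&=\bigl[u(X_{t+1})-Pu(X_t)\bigr]+\bigl[u(X_{t+2})-Pu(X_{t+1})\bigr].
\end{align*}
For large $k$, the conditional probability given $\cG$ that $(X_t,X_{t+1},X_{t+2})=(x,y,z)$ is
\[
\frac{p^k(X_{t-k},x)\,p(x,y)\,p(y,z)\,p^{k-2}(z,X_{t+k})}{p^{2k}(X_{t-k},X_{t+k})}
\le(1+\alpha)\,\pi_t(x)p(x,y)p(y,z).
\]
Under the law $\pi_t(x)p(x,y)p(y,z)$, the two brackets above are orthogonal. With $\Gamma:=P(u^2)-(Pu)^2$, we get
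\[
\E[a(M_\infty)^2\mid\cG]\le(1+\alpha)\bigl(\pi_t(\Gamma)+\pi_{t+1}(\Gamma)\bigr)
=2(1+\alpha)\bigl(|u|_\pi^2-|Pu|_\pi^2\bigr)\le2(1+\alpha)\kappa|a|_\pi^2 .
\]
For the last inequality, expand $a$ in eigenfunctions. The squared coefficient at an eigenvalue $\lambda$ is multiplied by $(1-\lambda^2)/(1-\lambda)^2\le\kappa$.

Combining this estimate with \eqref{eq:slope}, \eqref{eq:delta} and \eqref{eq:Minfty} yields
\[
\|\Delta\|\le2\alpha+\Bigl(\alpha+\sqrt{2(1+\alpha)\kappa}\Bigr)\frac{1+\sqrt2\,\alpha}{\sqrt{1-\alpha}} .
\]
The right-hand side tends to $\sqrt{2\kappa}$ as $\alpha\downarrow0$, which proves the proposition.
\end{proof}

\section{The comparison problem revisited}\label{sec:discussion}

\subsection{What is settled}

Let $c_m$ be the largest constant for which \eqref{eq:question} holds for all $n\ge2$ and all irreducible reversible kernels on $m$ states. Theorems~\ref{thm:main} and~\ref{thm:sharp} give
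\[
\frac1{160\,m}\le c_m\le\frac{40}{m}.
\]
The same bounds hold if only positive kernels are considered. By Theorem~\ref{thm:limit}, on the other hand, each fixed kernel with $\gamma<2$ satisfies \eqref{eq:question} with $c=1/2$ for all sufficiently large $n$.

The applications in \cite{XXZ} use the count kernel only through its gap, so they extend to all irreducible reversible chains. For example, every count statistic satisfies
\[
\Var\bigl(F(Y_0)\bigr)\le40\,nH\;\E\bigl[(F(Y_1)-F(Y_0))^2\bigr].
\]

\subsection{What remains open}

Theorem~\ref{thm:main} is optimal in the worst case over kernels with given $m$ and $\gamma$, but it is not optimal for each kernel. For uniform i.i.d.\ samples, $H=m$ while the gap is $1/n$. Theorem~\ref{thm:limit} is exact for each kernel, but we have not given a rate of convergence. By Theorem~\ref{thm:sharp}, no general rate can depend on $m$ and $\gamma$ alone. It would be interesting to find a quantity that determines $\Gap(\tPn)$ up to absolute constants for every pair $(P,n)$.

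\end{document}
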